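\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\mathcal{S}_{a,\Delta}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Exp}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Separation Detection by Averaging in Mobile Networks:\\
the Exact Worst-Case Rate under Stationary Switching, and a Positivity Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the Distributed Source Separation Detection (DSSD)
algorithm, an averaging scheme with which mobile nodes find out whether they
have been cut off from a base station. The first two moments of its states
are known to converge under ergodic Markovian switching, but the rate was left
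open. We determine the exact worst-case rate over all network sizes and all
stationary graph processes whose graphs are disjoint unions of copies of
members of a given family. It is the infimum over $q$ of the supremum of the
$\ell_q$ operator norms of the iteration matrices of the family. For graphs
with maximum degree at most $\Delta$ and an orientation with out-degrees at
most $a$, the worst-case error exponent is
$\ln(1+1/a)(\ln L-\ln\ln L+O(1))/L$ as $L=\ln(\Delta/a)\to\infty$. We also
characterize the nodes whose limiting mean is positive. For Markov chains with
an entry-wise positive transition matrix these were known to be the nodes
connected to the base station in the union graph. We show that this hypothesis
cannot be removed, but that for an ergodic chain a positive diagonal is enough
if no node is ever isolated.
\end{abstract}

\begin{keyword}
mobile network \sep cut detection \sep Markovian switching \sep
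convergence rate \sep non-negative matrices
\end{keyword}
\end{frontmatter}

\section{Introduction}

A network of sensors and robots usually delivers its data to a base station
over several wireless hops. Motion and failures can break all routes from a
node to the base station, an event known as a \emph{cut}. A node that is aware
of a cut can save its energy or move to repair the network. It has to reach
this conclusion from local messages, and it should reach it quickly even when
its neighbors keep changing.

Barooah~\cite{B08} proposed an averaging scheme for this purpose, in which
every node computes its potential in a fictitious electrical network fed at
the base station. In static networks of bounded degree its convergence rate
does not deteriorate with the number of nodes~\cite{B08,BCSK12}. Liao
\textit{et al.}~\cite{L11} analyzed the scheme in mobile networks under the
name Distributed Source Separation Detection (DSSD). They proved that the mean
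and the correlation of the states converge when the graph follows an ergodic
Markov chain. If every transition of the chain has positive probability, they
also proved that the limiting mean is positive exactly at the nodes joined to
the base station in the union of the graphs.

However, two questions were left open in~\cite{L11}. The first is how fast the
moments converge in a mobile network. The second is whether the transition
probabilities really have to be positive, a requirement that the authors
attributed to their method of proof. For one given chain, the theory of jump
linear systems~\cite{CFM05} bounds the rates through matrices whose order is
proportional to the number of possible graphs, which says little about the
role of the topology. Convergence in distribution of contracting affine
recursions is classical~\cite{Br86} and has been applied to randomized network
dynamics~\cite{RFTI15}. For DSSD the evident contraction factor is the row sum
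bound $\Delta/(\Delta+1)$, where $\Delta$ is the maximum degree. As for the
second question, Liao and Barooah~\cite{LB13} obtained a union graph criterion
for a different estimation algorithm, assuming only that the ergodic
transition matrix has a positive diagonal.

In this paper we answer both questions. The main result is an exact formula
for the worst-case convergence rate of the mean and the correlation. The worst
case is over networks of all sizes and over all stationary graph processes
whose graphs are disjoint unions of copies of members of an arbitrary given
family. We evaluate the formula asymptotically for sparse graphs. For forests
of maximum degree $\Delta$, for instance, the worst-case time constant is of
order $\ln\Delta/\ln\ln\Delta$. The row sum bound gives order $\Delta$, while
static forests have a bounded time constant. We then characterize the nodes
with a positive limiting mean, and show that the union graph criterion can
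fail even if the network is connected at every instant.

The rate formula rests on an identity for the largest spectral radius
obtainable by permuting the rows of direct sums of non-negative matrices. We
are not aware of an earlier statement of it. For one fixed matrix,
maximization over row permutations was studied by Axtell \textit{et
al.}~\cite{AHHNS09}. The device of rounding vectors to powers of a common base,
encoding them as polynomials and seeking a multiplier with non-negative
coefficients is taken from Turgut's work on catalytic majorization~\cite{T07}.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states
the results and then proves them. Section~\ref{sec:ex} compares static and
mobile sparse networks, and Section~\ref{sec:concl} concludes.

\section{The DSSD Algorithm}\label{sec:alg}

Graphs are finite, undirected and simple. The network at time $k=0,1,\dots$ is
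a graph $\G(k)$ on the nodes $1,\dots,n$. Node $1$ is the base station, also
called the \emph{source}. Node $u$ has neighbor set $\mathcal N_u(k)$ and
degree $d_u(k)$, and stores a \emph{state} $x_u(k)$. The parameters are a
source strength $s>0$ and a threshold $\epsilon\in(0,s)$. Unless stated
otherwise, $x(0)=0$.

PHASE I (\textbf{State update}): Every node computes
\[
x_u(k+1)=\frac{1}{d_u(k)+1}\Big(\sum_{v\in\mathcal N_u(k)}x_v(k)
+s\,1_{\{u=1\}}\Big).
\]

PHASE II (\textbf{Cut detection}): Node $u$ reports a cut at time $k$ if
$x_u(k)\le\epsilon$.

For a graph $\G$ with adjacency matrix $A_\G$ and diagonal degree matrix
$D_\G$, put $J_\G:=(D_\G+I)^{-1}A_\G$ and $b_\G:=s(D_\G+I)^{-1}e_1$. With
$J(k):=J_{\G(k)}$ and $b(k):=b_{\G(k)}$, Phase I reads
\begin{equation}\label{eq:update}
x(k+1)=J(k)x(k)+b(k).
\end{equation}
This update maps the cube $[0,s]^n$ into itself.

\section{Theoretical Results}\label{sec:theory}

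Let $\GG=\{\G_1,\dots,\G_N\}$ be the set of graphs that can occur, and let
$\hat\G$ be their union. When the graphs follow a homogeneous Markov chain, its
transition matrix is $\PP=[p_{ij}]$, and \emph{ergodic} means irreducible and
aperiodic. Write $\mu(k):=\Exp[x(k)]$ and $Q(k):=\Exp[x(k)x(k)^T]$. The result
to be improved is the following.

\begin{theorem}[{\cite[Theorem 2]{L11}}]\label{thm:old}
If $\G(k)$ is an ergodic Markov chain, then $\mu(k)$ and $Q(k)$ converge to
limits $\mu$ and $Q$ for every initial condition, and $\mu$ is non-negative.
If $\PP$ is entry-wise positive, then $\mu_v>0$ exactly when $v$ is connected
to the source in $\hat\G$.
\end{theorem}

A designer seldom knows the law of motion of the nodes, but may know which
shapes the network can take. Let $\F$ be any non-empty family of graphs, of any
sizes. A graph is \emph{built from} $\F$ if it is isomorphic to a disjoint
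union of copies of members of $\F$. Let $\|\cdot\|_q$ denote the $\ell_q$ norm
and the operator norm that it induces, and define
\[
r_q(\F):=\sup_{\G\in\F}\|J_\G\|_q,\qquad
\rho^*(\F):=\inf_{1\le q\le\infty}r_q(\F).
\]
Row sums give $\rho^*(\F)\le r_\infty(\F)\le1$. The first result is the easy
half of the rate formula. Its opening hypothesis can always be met by taking
$\F=\GG$ and $q=\infty$.

\begin{theorem}\label{thm:upper}
Let every graph in $\GG$ be built from $\F$, let $r:=r_q(\F)<1$, and put
$C:=n^{1/q}$.
\begin{enumerate}
\item[(a)] Along any graph sequence, any two solutions of~\eqref{eq:update}
satisfy $\|x(k)-x'(k)\|_\infty\le Cr^k\|x(0)-x'(0)\|_\infty$.
\item[(b)] Let $\G(k)$ be either a strictly stationary process, not
necessarily Markov, or an ergodic Markov chain with any initial distribution.
Let $\tau(m)$ be the total variation distance between the law of $\G(m)$ and
the stationary law, so that $\tau\equiv0$ in the first case. There is a random
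vector $x^*\in[0,s]^n$ such that
\begin{equation}\label{eq:upper}
\big|\Exp f(x(k))-\Exp f(x^*)\big|\le
sC\Big(r^k+2\sum_{j=0}^{k-1}r^j\tau(k-1-j)\Big)
\end{equation}
for every $f$ that is $1$-Lipschitz on $[0,s]^n$ with respect to
$\|\cdot\|_\infty$.
\end{enumerate}
\end{theorem}

Thus $x(k)$ converges in distribution and in all moments, and by (a) this holds
for every fixed initial condition. We write $\mu=\Exp[x^*]$ and
$Q=\Exp[x^*x^{*T}]$. In the stationary case the entries of $\mu(k)-\mu$ and
$Q(k)-Q$ are bounded in absolute value by $sCr^k$ and $2s^2Cr^k$. The next
theorem shows that optimizing over $q$ loses nothing, whatever the family.

\begin{theorem}\label{thm:lower}
Let $0<\lambda<\rho^*(\F)$. There are a network size $n$, a set $\GG$ of graphs
built from $\F$, a stationary Markov chain on $\GG$ with entry-wise positive
$\PP$, and $K>0$ such that
\[
\mu_1-\mu_1(k)\ge K\lambda^k,\qquad Q_{11}-Q_{11}(k)\ge K\lambda^k
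\qquad(k\ge0).
\]
Consequently, with the suprema taken over all $n$ and all stationary processes
of graphs built from $\F$,
\begin{equation}\label{eq:exact}
\sup\ \limsup_{k\to\infty}\|\mu(k)-\mu\|_\infty^{1/k}
=\sup\ \limsup_{k\to\infty}\|Q(k)-Q\|_\infty^{1/k}=\rho^*(\F).
\end{equation}
\end{theorem}

We now evaluate $\rho^*$ for sparse networks. For integers $\Delta>a\ge1$, let
$\Sp$ be the family of graphs with maximum degree at most $\Delta$ whose edges
can be oriented so that every out-degree is at most $a$. The orientation is
used only in the analysis. Forests have such an orientation with $a=1$, and
planar graphs with $a=3$. The family is closed under disjoint unions. Put
\[
c:=\ln(1+1/a),\qquad L:=\ln(\Delta/a).
\]

\begin{theorem}\label{thm:sparse}
There is an absolute constant $L_0$ such that, whenever $L\ge L_0$,
\begin{equation}\label{eq:sparse}
\frac cL(\ln L-\ln\ln L-2)\ \le\ -\ln\rho^*(\Sp)\ \le\
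\frac cL(\ln L-\ln\ln L+2).
\end{equation}
The first inequality also holds with $r_q(\Sp)$ in place of $\rho^*(\Sp)$ for
some $q\ge L/c$, for which $C\le n^{c/L}$.
\end{theorem}

\begin{remark}
These bounds also control the detection delay. Suppose that from time $k_0$ on
no edge leaves a set $U$ of nodes that does not contain the source. The
solution restarted from $0$ at time $k_0$ vanishes on $U$, so
Theorem~\ref{thm:upper}(a) gives $x_v(k)\le sCr^{k-k_0}$ for $v\in U$. For an
arbitrary sequence of forests or planar graphs, take $\Delta=n-1$ in
Theorem~\ref{thm:sparse}. Then $C$ is bounded, and all nodes of $U$ report the
cut within $O\big(\ln(2s/\epsilon)\ln n/\ln\ln n\big)$ steps. The row sum bound
gives $O(n\ln(2s/\epsilon))$.
\end{remark}

It remains to decide which nodes hear from the source. A node does not use its
own old state in Phase I, so information survives only if it crosses an edge at
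every step. A \emph{relay walk} to $v$ is a sequence of nodes
$1=u_0,u_1,\dots,u_m=v$, $m\ge0$, together with graphs $H_1,\dots,H_m$ such that
$u_{t-1}u_t$ is an edge of $H_t$ for each $t$, and $H_1,\dots,H_m$ occur
consecutively with positive probability in the stationary process. For an
ergodic chain the last condition says that each transition $H_t\to H_{t+1}$ has
positive probability. We say that the \emph{union criterion} holds if $\mu_v>0$
exactly for the nodes $v$ connected to the source in $\hat\G$.

\begin{theorem}\label{thm:pos}
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:upper}(b), $\mu_v>0$ if and only
if there is a relay walk to $v$. If there is none, then almost surely
$x_v(k)=0$ for all $k$.
\item[(b)] For an ergodic chain the union criterion holds in each of these
cases: (i) $\PP$ is entry-wise positive; (ii) all diagonal entries of $\PP$ are
positive and no graph in $\GG$ has an isolated node; (iii) some diagonal entry
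of $\PP$ is positive and all graphs in $\GG$ are connected.
\item[(c)] For every ergodic $\PP$ with a zero entry, there is a set $\GG$ for
which the union criterion fails. If the whole diagonal of $\PP$ is zero, there
is such a set consisting of connected graphs.
\end{enumerate}
\end{theorem}

Case (i) is due to~\cite{L11}, and part (a) extends the path argument used
there. Part (c) shows that the hypotheses on $\PP$ in (i) and (iii) are the
weakest possible ones that refer to $\PP$ alone.

\subsection{Proof of Theorem~\ref{thm:upper}}

Inequalities between vectors are entry-wise, and $\rho(\cdot)$ is the spectral
radius. Permutation matrices are isometries of $\ell_q$, and the $\ell_q$
operator norm of a direct sum is the largest norm of a summand. Hence
$\|J_\G\|_q\le r$ for every graph $\G$ built from $\F$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $x(k)-x'(k)=J(k-1)\cdots J(0)(x(0)-x'(0))$ and
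$\|z\|_\infty\le\|z\|_q\le C\|z\|_\infty$. This proves (a).

For (b) we use the backward construction of~\cite{Br86}. Take the stationary
version of the graph process and extend it to negative times. Let $y_j^*$ be the
state at time $0$ of the solution started from $0$ at time $-j$. It is the sum
of the first $j$ terms of
\begin{equation}\label{eq:series}
x^*:=\sum_{i=0}^{\infty}J(-1)\cdots J(-i)\,b(-i-1).
\end{equation}
The terms are non-negative and the partial sums lie in $[0,s]^n$, so the series
converges. For $m\ge k$, applying (a) from time $-k$ gives
$\|y_m^*-y_k^*\|_\infty\le sCr^k$. Therefore $\|x^*-y_k^*\|_\infty\le sCr^k$. In
the stationary case $x(k)$ has the law of $y_k^*$, and~\eqref{eq:upper} follows.

For a chain with another initial distribution, let $y_j$ be the state at time
$k$ of the solution started from $0$ at time $k-j$. Then $y_0=0$ and
$y_k=x(k)$. The increment $f(y_{j+1})-f(y_j)$ is a function of
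$\G(k-1-j),\dots,\G(k-1)$, bounded in absolute value by $sCr^j$ because of (a).
The increment $f(y^*_{j+1})-f(y^*_j)$ is the same function of a stationary block
of $j+1$ graphs. By the Markov property the laws of the two blocks are at
distance $\tau(k-1-j)$. The two expectations thus differ by at most
$2sCr^j\tau(k-1-j)$. Summing over $j<k$ and adding the bound on $x^*-y_k^*$
gives~\eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with two facts about polynomials. The second is a one-variable
instance of a type of positivity result studied in~\cite{EMT03}; we include a
proof.

\begin{proposition}[P\'olya; see {\cite[Theorem 56]{HLP}}]\label{prop:polya}
If a real homogeneous polynomial $F(\xi,\eta)$ is positive on the segment
$\Sigma:=\{\xi,\eta\ge0,\ \xi+\eta=1\}$, then $(\xi+\eta)^mF$ has positive
coefficients for all large $m$.
\end{proposition}

\begin{proposition}\label{prop:mult}
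Let $\mathcal L$ be a set of Laurent polynomials with integer coefficients.
Suppose that at each $z>0$ some member is positive, that some member has a
positive highest coefficient, and that some member has a positive lowest
coefficient. Then there are $\varphi_1,\dots,\varphi_m\in\mathcal L$ and Laurent
polynomials $g_j$ with non-negative integer coefficients such that
$\sum_jg_j\varphi_j$ is non-zero and has non-negative coefficients.
\end{proposition}

\begin{proof}
Discard the zero polynomial. After multiplication by a power of $z$, each
member $\varphi$ is a polynomial with non-zero constant term. Associate with it
the form $\eta^{\deg\varphi}\varphi(\xi/\eta)$. The values of this form at the
ends of $\Sigma$ are the highest and lowest coefficients of $\varphi$. By
hypothesis, the open sets on which the forms are positive cover $\Sigma$. Let
$F_1,\dots,F_m$ be the forms of a finite subcover. Multiplying by powers of
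$\xi+\eta$, we may assume that they have the same degree.

Put $w_j(\xi):=\max\{F_j(\xi,1-\xi),0\}$, so that $\sum_jw_jF_j>0$ on $\Sigma$.
The Bernstein forms
\[
B_j(\xi,\eta):=\sum_{i=0}^{M}w_j(i/M)\binom Mi\xi^i\eta^{M-i}
\]
have non-negative rational coefficients and converge to $w_j$ uniformly on
$\Sigma$ as $M\to\infty$. For large $M$ the form $\sum_jB_jF_j$ is therefore
positive on $\Sigma$. Apply Proposition~\ref{prop:polya} to it, set
$(\xi,\eta)=(z,1)$, and clear denominators. All factors by which the
$\varphi_j$ have been multiplied have non-negative coefficients.
\end{proof}

The main step is the following identity, which is not specific to graphs.

\begin{lemma}\label{lem:perm}
Let $\mathcal A$ be a non-empty set of non-negative square matrices, of any
sizes. Then
\[
\sup_{B,\Pi}\rho(\Pi B)=\inf_{1\le q\le\infty}\ \sup_{A\in\mathcal A}\|A\|_q,
\]
where $B$ ranges over finite direct sums of members of $\mathcal A$, with
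repetitions allowed, and $\Pi$ over permutation matrices of the size of $B$.
\end{lemma}

\begin{proof}
For every $q$ we have $\rho(\Pi B)\le\|\Pi B\|_q\le\sup_A\|A\|_q$. For the
converse, let $0<\lambda<\lambda'<\inf_q\sup_A\|A\|_q$. We construct $B$ and
$\Pi$ with $\rho(\Pi B)\ge\lambda$. If some $A\in\mathcal A$ has an entry of at
least $\lambda$, a row permutation puts it on the diagonal and we are done. So
assume that all entries are smaller than $\lambda$.

\emph{Step 1: encoding.} Let $\beta:=(\lambda'/\lambda)^{1/2}>1$. Call a
non-negative vector \emph{graded} if its non-zero entries are integer powers of
$\beta$. For a graded vector $x$, let $\hat x(z)$ be the Laurent polynomial in
which the coefficient of $z^i$ is the number of entries equal to $\beta^i$.
Then
\[
\hat x(\beta^q)=\sum_{u:\,x_u>0}x_u^q\qquad(q\in\mathbb R).
\]
Given $A\in\mathcal A$ and a non-zero graded $x$ of matching size, obtain $y$
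from $Ax/\lambda$ by rounding each positive entry down to a power of $\beta$.
Thus
\begin{equation}\label{eq:round}
Ax/(\lambda\beta)\le y\le Ax/\lambda .
\end{equation}
Let $\mathcal L$ consist of $1-z$ and all the polynomials
$\varphi_{A,x}:=\hat y-\hat x$.

\emph{Step 2: $\mathcal L$ satisfies the hypotheses of
Proposition~\ref{prop:mult}.} The member $1-z$ is positive for $z<1$ and has a
positive lowest coefficient.

Let $1\le q\le\infty$. Choose $A\in\mathcal A$ and a vector $w$ with
$\|Aw\|_q>\lambda'\|w\|_q$. Since $A$ is non-negative we may take $w\ge0$. Round
$w$ up to a graded $x$ with $w\le x\le\beta w$. By~\eqref{eq:round},
\[
\|y\|_q\ge\frac{\|Aw\|_q}{\lambda\beta}>\beta\|w\|_q\ge\|x\|_q .
\]
For finite $q$ this says that $\varphi_{A,x}(\beta^q)>0$, which covers all
$z\ge\beta$. For $q=\infty$ it shows that $\varphi_{A,x}$ has a positive highest
coefficient.

Let $0\le q<1$. Since $\sup_A\|A\|_1>\lambda'$, some $A$ has a column $j$ whose
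sum exceeds $\lambda'$. Take $x=e_j$. Then $\sum_uy_u>\beta>1$, and all $y_u<1$
because the entries of $A$ are smaller than $\lambda$. Hence
$\hat y(\beta^q)\ge\sum_uy_u>1=\hat x(\beta^q)$. This covers $1\le z<\beta$.

\emph{Step 3: assembling the matrix.} Proposition~\ref{prop:mult} yields
finitely many triples $(A_j,x^{(j)},y^{(j)})$ as in Step 1, and Laurent
polynomials $g_j$ and $g$ with non-negative integer coefficients, such that
\[
R:=\sum_jg_j\,\varphi_{A_j,x^{(j)}}+(1-z)g
\]
is non-zero and has non-negative coefficients. Since $R(1)>0$, some $g_j$ is
non-zero. For each term $mz^i$ of $g_j$, take $m$ copies of the triple
$(A_j,\beta^ix^{(j)},\beta^iy^{(j)})$. Let $B$ be the direct sum of the matrices
in all these triples, and let $X$ and $Y$ be the corresponding stacked vectors.
Then
\[
X\ne0,\qquad BX\ge\lambda Y,\qquad \hat Y-\hat X=R+(z-1)g .
\]
Fix an integer $i$. The sum of the coefficients of $z^i,z^{i+1},\dots$ in
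$(z-1)g$ telescopes to the coefficient of $z^{i-1}$ in $g$, which is
non-negative. So for every $i$ the number of entries that are at least $\beta^i$
is no smaller in $Y$ than in $X$. The two vectors are graded and have the same
length. Matching their entries in decreasing order gives a permutation matrix
$\Pi$ with $\Pi Y\ge X$. Then $\Pi BX\ge\lambda X$, so
$(\Pi B)^kX\ge\lambda^kX$ for all $k$, and $\rho(\Pi B)\ge\lambda$.
\end{proof}

We can now turn the permutation into a motion of the nodes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\lambda<\lambda_1<\rho^*(\F)$. By Lemma~\ref{lem:perm} there are a graph
$H$ built from $\F$, say on $n$ nodes, and a permutation matrix $\Pi$ such that
$M:=\Pi J_H$ has $\rho(M)>\lambda_1$. Since
$\limsup_\ell(\operatorname{tr}M^\ell)^{1/\ell}=\rho(M)$, there are a node $v$
and $\ell\ge1$ with $(M^\ell)_{vv}\ge\lambda_1^\ell$. As $M$ is non-negative,
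this inequality persists for multiples of $\ell$. We may therefore assume that
$\Pi^\ell=I$. Number the nodes so that $v=1$.

Let $H_m$ be the relabeled copy of $H$ with $J_{H_m}=\Pi^{-m}J_H\Pi^m$. For every
multiple $j$ of $\ell$,
\begin{equation}\label{eq:cycle}
J_{H_{j-1}}\cdots J_{H_0}=\Pi^{-j}(\Pi J_H)^j=M^j .
\end{equation}
The sequence $H_0,H_1,\dots$ is an orbit of a bijection of a finite set, so it
runs cyclically through $N$ distinct graphs. Let $\GG$ be the set of these
graphs. Let the chain advance one step along the cycle with probability
$\lambda/\lambda_1$, and otherwise jump to a uniformly chosen graph of $\GG$.
Then $\PP$ is entry-wise positive and the uniform distribution is stationary.
Start the chain from it.

Given $k$, let $j$ be the multiple of $\ell$ with $k<j\le k+\ell$. The difference
$x^*-y_k^*$ is at least the term with index $j$ in~\eqref{eq:series}. The event
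$(\G(-j),\dots,\G(-1))=(H_0,\dots,H_{j-1})$ has probability at least
$N^{-1}(\lambda/\lambda_1)^j$, and $b_\G\ge(s/n)e_1$ for every $\G$.
By~\eqref{eq:cycle} and $\lambda<1$,
\[
\mu_1-\mu_1(k)\ge\frac{s}{nN}\Big(\frac{\lambda}{\lambda_1}\Big)^j(M^j)_{11}
\ge\frac{s\lambda^\ell}{nN}\lambda^k .
\]
Since $x_1^*\ge s/n$ and $x^*\ge y_k^*\ge0$, factoring the difference of squares
gives $Q_{11}-Q_{11}(k)\ge(s/n)(\mu_1-\mu_1(k))$. This proves the two lower
bounds, so both suprema in~\eqref{eq:exact} are at least $\rho^*(\F)$. They are
at most $1$ because the states are bounded, and at most every $r_q(\F)<1$ by
Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

We estimate $r_q(\Sp)$ from both sides. The upper estimate is an application of
Schur's test, with weights read off from the orientation.

\begin{proposition}\label{prop:schur}
Let $0<\delta<1$, $\theta:=L^{-1}\ln\big(1+(1-\delta)/a\big)$ and
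$q:=1+1/\theta$. Then $r_q(\Sp)\le(\delta L)^{-1/q}$.
\end{proposition}

\begin{proof}
Let $\G\in\Sp$ be oriented with out-degrees $o_u\le a$, and write $J=J_\G$. For
adjacent $u,v$ put
\[
W_{uv}:=\frac{2\Delta}{d_u+1}\ \text{ if } u\to v,\qquad
W_{uv}:=\frac{2a}{d_u+1}\ \text{ if } v\to u .
\]
All sums involving $W$ are over adjacent pairs. A node $v$ has at most $\Delta$
incoming and at most $a$ outgoing edges, so
\begin{equation}\label{eq:col}
\sum_uJ_{uv}/W_{uv}\le\frac{\Delta}{2\Delta}+\frac{a}{2a}=1 .
\end{equation}
Since $(\Delta/a)^\theta=1+(1-\delta)/a$,
\[
\alpha_u:=\sum_vJ_{uv}W_{uv}^\theta
=\Big(\frac{2a}{d_u+1}\Big)^{\theta}\,\frac{d_u+o_u(1-\delta)/a}{d_u+1}
\le(2a)^\theta\exp\Big(-\theta\ln(d_u+1)-\frac{\delta}{d_u+1}\Big).
\]
The minimum of $\theta\ln w+\delta/w$ over $w>0$ is $\theta\ln(e\delta/\theta)$,
and $a\theta\le1/L$. Therefore
$\alpha_u\le\big(2a\theta/(e\delta)\big)^\theta\le(\delta L)^{-\theta}$. For
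$x\ge0$, H\"older's inequality and $q-1=1/\theta$ give
\[
(Jx)_u^q\le\alpha_u^{q-1}\sum_v\frac{J_{uv}}{W_{uv}}x_v^q
\le\frac1{\delta L}\sum_v\frac{J_{uv}}{W_{uv}}x_v^q .
\]
Sum over $u$ and use~\eqref{eq:col}.
\end{proof}

The \emph{$a$-fold blow-up} of a tree replaces every vertex by a block of $a$
nodes, and every edge by a complete bipartite graph between the two blocks.
Orienting the edges toward a root block gives out-degrees at most $a$. Suppose
that $x$ is constant on blocks. At a node whose block has $d$ neighboring blocks,
carrying the values $\xi_1,\dots,\xi_d$, the entry of $Jx$ is
\begin{equation}\label{eq:blow}
\frac{\xi_1+\dots+\xi_d}{d+1/a}.
\end{equation}

\begin{proposition}\label{prop:test}
Let $h:=\lfloor\Delta/a\rfloor$, $1\le q\le\infty$ and $t:=1/q$. For every
integer $w$ with $1\le w\le h$,
\[
r_q(\Sp)\ge w^{-t}\,\frac{h^t+w-1}{w+1/a}.
\]
\end{proposition}

\begin{proof}
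Take a tree whose root has $h$ children, each of which has $w-1$ children. Its
$a$-fold blow-up lies in $\Sp$. Let $x$ equal $h^t$ on the root block, $0$ on the
blocks of the children and $1$ on the blocks of the grandchildren. Then
$\|x\|_q=(ahw)^t$. By~\eqref{eq:blow}, $Jx$ equals $(h^t+w-1)/(w+1/a)$ at the
$ah$ nodes in the blocks of the children.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $L>e$ and take $\delta=1/\ln L$ in Proposition~\ref{prop:schur}. Concavity of
the logarithm gives $(1-\delta)c/L\le\theta\le c/L\le1/L$. Since
$1/q=\theta/(1+\theta)$, we get $(1-\delta)(1-1/L)c/L\le1/q\le c/L$. Hence
\[
-\ln r_q(\Sp)\ge\frac cL\Big(1-\frac1{\ln L}\Big)\Big(1-\frac1L\Big)
(\ln L-\ln\ln L)\ge\frac cL(\ln L-\ln\ln L-2).
\]
This proves the first inequality in~\eqref{eq:sparse} and the last assertion.

For the second inequality put $\ell:=\ln h$ and $w:=\lceil4\ell/\ln\ell\rceil$.
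For large $L$ we have $2\le w\le h$, $w\le5\ell/\ln\ell$ and $w\ln w\ge2\ell$. We
claim that
\begin{equation}\label{eq:claim}
-\ln r_q(\Sp)\le\frac{c\ln w}{\ell}\qquad\text{for every }q=1/t\in[1,\infty].
\end{equation}
If $t\ell\ge c$, Proposition~\ref{prop:test} with $1$ in place of $w$ gives
$r_q\ge e^{t\ell-c}\ge1$, and~\eqref{eq:claim} holds. Otherwise write
$t\ell=(1-\zeta)c$ with $0<\zeta\le1$. Then
$0\le1+1/a-h^t=e^c(1-e^{-\zeta c})\le2\zeta c$, and Proposition~\ref{prop:test}
gives
\[
-\ln r_q\le t\ln w+\ln\Big(1+\frac{1+1/a-h^t}{h^t+w-1}\Big)
\le(1-\zeta)\frac{c\ln w}{\ell}+\zeta\frac{2c}{w}\le\frac{c\ln w}{\ell}.
\]
This proves~\eqref{eq:claim}. Finally, $\ell=L+O(e^{-L})$, so
$L\ln w/\ell\le\ln L-\ln\ln L+\ln5+o(1)$. The error term depends only on $L$, and
$\ln5<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(a) Each $b_\G$ is a positive multiple of $e_1$, and $(J_\G)_{uv}>0$ exactly when
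$uv$ is an edge of $\G$. So the $v$-th entry of the term with index $m$
in~\eqref{eq:series} is positive exactly when some walk from $1$ to $v$ takes its
successive edges from $\G(-m),\dots,\G(-1)$. All terms are non-negative, and
taking expectations proves the criterion. The state $x(k)$ is a finite sum of the
same form. Almost surely, every block of graphs that occurs has positive
stationary probability. Hence $x_v(k)=0$ almost surely if there is no relay walk
to $v$.

(b) Every relay walk is a walk in $\hat\G$, so it suffices to find a relay walk to
each node $v$ connected to the source in $\hat\G$. In case (i), follow a path in
$\hat\G$ and choose for each edge a graph that contains it. In case (iii), choose
$i$ with $p_{ii}>0$ and follow a path in $\G_i$.

In case (ii), call a pair $(u,i)$ \emph{ready} if $u=1$, or if some relay walk to
$u$ ends with a graph $\G_j$ such that $p_{ji}>0$. Extending a walk by one edge
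gives the following rule: if $(u,i)$ is ready, $uu'$ is an edge of $\G_i$ and
$p_{ij}>0$, then $(u',j)$ is ready. Now let $(u,i)$ be ready and $p_{ij}>0$. The
node $u$ has a neighbor $u'$ in $\G_i$. Since $p_{ii}>0$, the rule shows that
$(u',i)$ is ready, and then that $(u,j)$ is ready. By irreducibility, $(u,j)$ is
ready for all $j$. One more use of the rule shows that every neighbor of $u$ in
$\hat\G$ belongs to a ready pair. Induction along a path from $1$ to $v$ finishes
this case.

(c) Let $p_{ij}=0$, where $i=j$ is allowed. Take $n=N+4$. Give each $\G_m$ the edge
$\{4,4+m\}$, so that the graphs are distinct. Add the edge $\{1,2\}$ to $\G_i$ and
the edge $\{2,3\}$ to $\G_j$. Node $3$ is connected to the source in $\hat\G$. On
its first visit to $3$, a relay walk would have just taken $1\to2$ in $\G_i$ and
then $2\to3$ in $\G_j$. This is impossible, so $\mu_3=0$.

If the diagonal of $\PP$ is zero, take $n=N+2$ and let $\G_m$ be the spanning star
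with center $m+1$. The first step of a relay walk leads to the center of the
current star. That node is a leaf of the next star, because consecutive stars
differ, so the next step again leads to a center. By induction the walk never
reaches node $N+2$, and $\mu_{N+2}=0$.
\end{proof}

\section{Comparison of Static and Mobile Sparse Networks}\label{sec:ex}

The networks constructed for Theorem~\ref{thm:lower} may be very large and
disconnected at every instant, and their chains may mix slowly. We show here that
the leading term in~\eqref{eq:sparse} needs none of these features, although it
does need switching.

\subsection{A static network}

The following bound does not involve $\Delta$. Its proof is the usual orientation
argument for the spectral radius of a sparse graph (see, for
example,~\cite{H06}).

\begin{proposition}
For every $\G\in\Sp$ we have $\rho(J_\G)\le e^{-c/2}$.
\end{proposition}

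\begin{proof}
Put $\sigma:=e^{c/2}$, so that $\sigma^2=1+1/a$. For each edge $u\to v$ we have
$2x_ux_v\le\sigma x_u^2+x_v^2/\sigma$. Summing over the edges,
\[
x^TA_\G x\le\sigma^{-1}\sum_u(d_u+o_u/a)x_u^2\le\sigma^{-1}x^T(D_\G+I)x .
\]
Apply this to a Perron vector $x$ of $J_\G$, for which
$A_\G x=\rho(J_\G)(D_\G+I)x$.
\end{proof}

\subsection{A mobile network}

\begin{proposition}
If $L$ exceeds an absolute constant, there are $\lceil L\rceil$ mutually
isomorphic connected graphs in $\Sp$, on a common set of at most $\Delta$ nodes,
with the following property. When the $\G(k)$ are drawn from them independently
and uniformly, there is $K>0$ such that
\[
\mu_v-\mu_v(k)\ge K\exp\Big(-\frac cL(\ln L+4)\,k\Big)
\qquad\text{for all $v$ and $k$.}
\]
For $a=1$ the graphs are trees.
\end{proposition}

\begin{proof}
Let $M:=\lceil L\rceil$ and $T:=\lfloor L/\ln M\rfloor-2$, so that $T\ge2$ for
large $L$. Take disjoint layers $V_0,\dots,V_T$ with $|V_0|=M$ and
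$|V_i|=(M-1)M^i$ for $0<i<T$. The last layer $V_T$ is the disjoint union of sets
$U_1,\dots,U_M$, each of size $(M-1)M^T$. The total number of vertices is
$M^{T+2}-M^{T+1}+M^T\le\Delta/a$.

For $m=1,\dots,M$ define a tree as follows. Its root is the $m$-th vertex of
$V_0$. The children of the root are the other vertices of $V_0$ and all vertices
of $V_T\setminus U_m$. Each non-root vertex of $V_i$, $0\le i\le T-2$, has $M$
children in $V_{i+1}$, and each vertex of $V_{T-1}$ has $M$ children in $U_m$. The
sizes of the layers allow this with exactly one parent for every non-root vertex.
Let $\G_m$ be the $a$-fold blow-up of this tree. These graphs are connected and
isomorphic, and they have at most $\Delta$ nodes, so they lie in $\Sp$. Any node
may serve as the source.

Let the vector $f$ equal $e^{-ci/T}$ on the blocks of $V_i$. We bound the ratio
$(J_{\G_m}f)_u/f_u$ by means of~\eqref{eq:blow}. Outside $V_T$ the tree degree $d$
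is at least $M$, and $1/a\le2c$, so $d/(d+1/a)\ge e^{-2c/M}$. The ratio is
therefore at least
\[
\begin{array}{ll}
e^{-c/T-2c/M}&\text{on the non-root blocks of }V_0,\dots,V_{T-1},\\
e^{-c-2c/M}&\text{on the root block},\\
1&\text{on the blocks of }V_T\setminus U_m,\\
e^{-c}&\text{on the blocks of }U_m .
\end{array}
\]
For uniform $m$, a fixed node falls under the second or fourth line with
probability at most $1/M$. By Jensen's inequality, $\bar J:=\Exp[J(k)]$ satisfies
\[
\bar Jf\ge e^{-\gamma}f,\qquad\gamma:=\frac cT+\frac{3c}M .
\]
Since $L/T=\ln L+o(1)$, we have $\gamma\le(c/L)(\ln L+4)$ for large $L$.

By independence $\mu(k+1)=\bar J\mu(k)+\Exp[b(k)]$, and so
$\mu-\mu(k)=\bar J^k\mu$. All entries of $\mu$ are positive by
Theorem~\ref{thm:pos}(b), hence $\mu\ge K'f$ for some $K'>0$. It follows that
$\mu-\mu(k)\ge K'e^{-\gamma k}f$, and all entries of $f$ are at least $1/2$.
\end{proof}

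\section{Conclusions}\label{sec:concl}

We determined the worst-case convergence rate of the mean and the correlation of
the DSSD states, over networks of all sizes that switch in a stationary manner
among graphs built from a given family. For sparse graphs with $\Delta/a$ large,
this rate is far better than the row sum bound. It is nevertheless worse than the
rate of every static network in the family, and independent switching among
connected graphs already attains the leading term of its exponent. We also showed
that the limiting mean of a node is positive exactly when information can reach it
from the source without ever waiting at a node. Connectivity of the union graph
guarantees this under the conditions of Theorem~\ref{thm:pos}(b), but in general
even connectivity at every instant does not.

\end{document}
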